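# The Distance Covariance-based Estimator without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Dependence (MDep) estimator of Tsyawo and Soale is meant for instruments that shift the distribution of the covariates without shifting their mean. Its asymptotic normality rests on a non-singular Hessian, which is unavailable whenever such instruments enter a separable first stage. This paper derives the limit theory under singularities of any finite order and any rank deficiency, with no moment condition on the disturbance. A polynomial in the estimation error converges at the parametric rate to the projection of a Gaussian vector on a cone. Each linear combination of the coefficients is estimated at a rate $n^{-1/(2r)}$ with $r$ rational, and this rate is locally minimax. The order $r$ is computed for the leading linear designs. Under a stronger exogeneity condition, a modified estimator is $\sqrt n$-asymptotically normal whatever the order.

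*Keywords:* distance covariance, higher-order identification, singular Hessian, local minimax rate, $U$-statistics

*JEL classification:* C13, C14, C26

## 1 Introduction

An instrument can change the spread or the shape of an endogenous covariate and leave its mean untouched. Conventional instrumental variable (IV) methods cannot use such variation. Tsyawo and Soale (2021; TS hereafter) propose the MDep, which minimises the distance covariance (dCov) between a parametrised disturbance $U(\theta)$ and instruments $Z$. Their relevance condition asks only that $X\tau$ be dependent on $Z$ for each $\tau\ne0$, where $X$ collects the covariates. Their main distributional result, Theorem 3, asserts $\sqrt n$-asymptotic normality provided the Hessian of the population criterion is non-singular.

The proviso is restrictive. With a separable first stage, the Hessian turns out to be non-singular exactly when every $X\tau$ is *mean*-dependent on $Z$. In that class, the existing theory covers none of the designs for which the MDep was introduced.

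This paper drops the proviso and makes four contributions.

1. Theorem 1 gives the limit distribution under a singularity of arbitrary finite order, in any dimension, for linear and non-linear models. Asymptotic normality is the case of order one, and even there the moment and density conditions are weaker than those of TS.
2. Theorem 2 shows that the MDep attains the locally minimax rate for all linear combinations of the coefficients at once. The order need not be known.
3. Theorem 3 determines the order in linear models. With a separable first stage, the rate is $n^{-1/(2k)}$, where $k$ is the number of moments needed to detect dependence between every $X\tau$ and $Z$.
4. Theorem 4 shows that separability, if imposed, restores the $\sqrt n$ rate for every $k$ through a tilted criterion.

Full independence between the disturbance and the instruments is maintained. The identification theorem of TS is not used, because Examples 3.3 and 3.4 show that it fails under each of their two exogeneity conditions.

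Section 2 reviews related work, and Section 3 sets out the estimator. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** $A^\dagger$ is an independent copy of $A$, and $\widetilde A:=A-A^\dagger$. $X$ and $Z$ are row vectors, $\|\cdot\|$ is the Euclidean norm, $\iota:=\sqrt{-1}$, and $\alpha$ is a multi-index. The positive constants $c$ and $C$ may change from line to line. Between random variables, $\neq$ means "not almost surely equal". Results of TS are numbered as in the revised version of their paper.

## 2 Related Literature

Estimation by minimum distance from independence goes back to Manski (1983). Brown and Wegkamp (2002), Torgovitsky (2017) and TS prove asymptotic normality, and Poirier (2017) obtains efficiency. All of these results need first-order identification. Saengkyongam, Henckel, Pfister and Peters (2022) prove consistency of a kernel analogue of the MDep. They also show that dependence of every $X\tau$ on $Z$ is neither necessary nor sufficient for identification. Cherodian and Tchuente (2026) study distributional instruments under a condition that excludes pure variance shifts.

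Slow rates under first-order failure are known from Sargan (1983). Rotnitzky, Cox, Bottai and Robins (2000) treat likelihoods whose information has rank deficiency one, and the distinction between odd and even orders in Theorem 3(d) appears there. Dovonon and Hall (2018) and Kruiniger (2023) treat smooth, finite-dimensional moment conditions with rank deficiency one and second-order identification. Yang and Wu (2026) relate minimax rates near non-identification to orders of contact. The present problem has a continuum of restrictions, a non-smooth criterion and possibly no moments of the disturbance. Neither the order nor the rank deficiency is restricted.

Several tools are borrowed. Projection on a tangent cone is due to Chernoff (1954), and its use with semi-algebraic sets to Drton (2009). Describing rates by a Hellinger modulus follows Donoho and Liu (1991). The Hilbert space view of dCov follows Lyons (2013).

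Theorem 4 builds on the idea that a separable first stage restricts the joint law of $X$ and the disturbance. Lewbel (2012) and Rothenhäusler, Bühlmann and Meinshausen (2019) use second moments in this way. The closest result is Theorem 3.2 of Kivva, Akbari, Salehkaleybar and Kiyavash (2025). It identifies a scalar effect from the first moment that differs across two environments, assuming that all moments exist. Theorem 4 allows several covariates and arbitrary instruments, selects no moment, and gives asymptotic normality when only $\mathbb E\|X\|$ is finite.

## 3 The MDep Estimator

### 3.1 Motivating examples

In each example, $Y=X\theta_o+U$, $\delta:=\theta-\theta_o$, and $\widehat\delta_n$ is the estimation error of the MDep. The first two are verified in Appendix F.

**Example 3.1** (Non-monotone first stage). Let $Z^*$ and $U$ be independent standard normal variables, $X=Z^*+U$, and $Z=\mathbb 1\{|Z^*|<z_0\}$ with $z_0>0$. This is the first stage in the opening example of TS. The Hessian is zero, and $\sqrt n\,\widehat\delta_n^{\,2}$ converges to the positive part of a normal variable. The rate is $n^{-1/4}$.

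**Example 3.2** (Fractional order). Let $Z$ be uniform on $\{0,1,2\}$. Given $Z=z$, let $[U,X_1,X_2]$ be centred normal with
$$\operatorname{var}(U-X\delta\mid Z=z)=1+\|\delta\|^2+\tfrac12q_z(\delta),\qquad q_0=0,\quad q_1=\delta_2-\delta_1^2,\quad q_2=\delta_1\delta_2 .$$
Then $(n^{1/6}\widehat\delta_{n,1},\,n^{1/3}\widehat\delta_{n,2})\xrightarrow{d}(N^{1/3},|N|^{2/3})$ for a non-degenerate centred normal variable $N$.

**Example 3.3** (Relevance without identification). Let $Z$ be a fair Bernoulli variable. Given $Z$, let $[U,X]$ be centred normal with variances $1$ and $1+Z$ and covariance $Z/2$. Then $X$ is dependent on $Z$. However, $\operatorname{var}(U-X\delta\mid Z)=1+\delta^2+Z(\delta^2-\delta)$, so both $U$ and $U-X$ are independent of $Z$.

**Example 3.4** (Median exogeneity). With the same $Z$, let $U$ and $X$ be conditionally independent and centred normal, with variances $2-Z$ and $1+Z$. The conditional median of $\widetilde U$ given $[X,Z,X^\dagger,Z^\dagger]$ is zero, which is the second exogeneity condition of TS. Yet $U-X\delta$ is independent of $Z$ only at $\delta=\pm1$. The MDep is therefore inconsistent once the parameter space contains $\theta_o+1$, and this exogeneity condition is not pursued.

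### 3.2 The dCov measure

Let $Z\in\mathbb R^q$ with $\mathbb E\|Z\|<\infty$. Let $\mathbb F$ be the real Hilbert space $L^2(\nu)$, where
$$\nu(ds):=\frac{\Gamma((1+q)/2)}{2\pi^{(1+q)/2}}\,\frac{ds}{\|s\|^{1+q}} .$$
Its inner product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Define $\phi(z)\in\mathbb F$ by $\phi(z)(s):=\cos(zs)+\sin(zs)-1$. Lemma 1 of Székely, Rizzo and Bakirov (2007) states that $\int(1-\cos zs)\,\nu(ds)=\|z\|/2$. Hence $|\phi(z)-\phi(z')|^2=\|z-z'\|$.

Put $\Psi:=2\{\phi(Z)-\mathbb E\phi(Z)\}$, so that $|\Psi|^2\le C(1+\|Z\|)$. If $\mathbb E[|A|(1+\|Z\|)^{1/2}]<\infty$, then
$$\mathbb E[A\Psi]=0\iff\mathbb E[A\mid Z]=\mathbb E[A]\quad a.s.\tag{3.1}$$
Indeed, for real $A$, the even and odd parts of $\mathbb E[A\Psi]$ are the real and imaginary parts of $s\mapsto2\mathbb E[(A-\mathbb EA)e^{\iota Zs}]$.

### 3.3 Model specification

The model is
$$Y=g(X,\theta_o)+U,\qquad U\perp\!\!\!\perp Z,\qquad\theta_o\in\Theta\subset\mathbb R^p,$$
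with $g$ known. A known transformation of the outcome is absorbed in $Y$, and the intercept in $U$. The single-index models of TS are thus included. Write $U_\delta:=Y-g(X,\theta_o+\delta)$, and let $P$ be the law of $W:=[Y,X,Z]$.

The dependence of $U_\delta$ on $Z$ is summarised by the $\mathbb F$-valued function
$$\Delta_\delta(t):=\mathbb E\big[\Psi\,\mathbb 1\{U_\delta\le t\}\big],\qquad t\in\mathbb R .$$
It is right-continuous in $t$. By (3.1), it vanishes if and only if $U_\delta\perp\!\!\!\perp Z$.

Let $\mathbb L^1$ and $\mathbb L^2$ be the Lebesgue spaces of $\mathbb F$-valued functions on $\mathbb R$, with norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The inner product of $\mathbb L^2$ is $(\cdot,\cdot)$. The space $\mathbb B:=\mathbb L^1\cap\mathbb L^2$ carries the sum of the two norms. For $b\in\mathbb B$, put $Ib(u):=\int_0^ub(t)\,dt$.

### 3.4 Estimation

Let $a_{ij}:=\|Z_i-Z_j\|$, with a dot denoting summation over an index. The MDep $\widehat\theta_n=\theta_o+\widehat\delta_n$ is a measurable minimiser over $\Theta$ of
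$$Q_n(\delta):=\frac1{n(n-3)}\sum_{i\ne j}\mathcal Z_{ij,n}\big(|U_{\delta,i}-U_{\delta,j}|-|U_i-U_j|\big),$$
where
$$\mathcal Z_{ij,n}:=a_{ij}-\frac{a_{i\cdot}+a_{j\cdot}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)} .$$
Subtracting $|U_i-U_j|$ does not affect the minimiser. The population criterion is $Q(\delta):=\mathbb E[Q_n(\delta)]$.

## 4 Asymptotic Theory

### 4.1 Regularity conditions

**Assumption 1** (Regularity).

(a) The $W_i$ are i.i.d., $\Theta$ is compact, and $\theta_o$ is an interior point.

(b) $|g(X,\theta)-g(X,\theta')|\le L\|\theta-\theta'\|$ on $\Theta$, where $L=L(X)\ge1$ and $\mathbb E[(1+\|Z\|)L^2]<\infty$.

Assumption 1 gives $\|\Delta_\delta-\Delta_{\delta'}\|_1\le\mathbb E[|\Psi|L]\,\|\delta-\delta'\|$. Since $\Delta_0=0$ and $|\Delta_\delta(t)|\le\mathbb E|\Psi|$, the map $\delta\mapsto\Delta_\delta$ is continuous into $\mathbb B$. Fix an integer $K\ge1$.

**Assumption 2** (Smoothness). The map $\delta\mapsto\Delta_\delta\in\mathbb B$ is $K$ times continuously differentiable near zero, and $\mathbb E[(1+\|Z\|)^{1/2}L^K]<\infty$.

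The next result gives primitive conditions. Call a design *smooth* if:

- $g(X,\cdot)$ is infinitely differentiable on a fixed ball around $\theta_o$, with $j$th derivatives bounded by $C_jL^j$;
- $U$ has a positive, infinitely differentiable conditional density $f(\cdot\mid X,Z)$; and
- $L$ and each ratio $f^{(j)}(U\mid X,Z)/f(U\mid X,Z)$ have moments of all orders.

Normal, logistic and Cauchy disturbances are admitted, as are discrete $X$ and $Z$.

**Proposition 4.1.** *Let Assumption 1 hold. Suppose $g(X,\cdot)$ is $C^K$ on a fixed ball around $\theta_o$, with $j$th derivatives bounded by $CL^j$. Suppose $U$ has a conditional density $f(\cdot\mid X,Z)$ with $K-1$ weak derivatives, and*
$$\mathbb E\big[(1+\|Z\|)^{1/2}L^KN_K\big]<\infty,\qquad N_K:=\sum_{j<K}\big(\|f^{(j)}(\cdot\mid X,Z)\|_1+\|f^{(j)}(\cdot\mid X,Z)\|_2\big).$$
*Then Assumption 2 holds. In a smooth design, it holds for every $K$.*

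### 4.2 Identification and consistency

**Assumption 3** (Identification). If $\theta_o+\delta\in\Theta$ and $U_\delta\perp\!\!\!\perp Z$, then $\delta=0$.

Without Assumption 3, two parameter values generate the same data. Theorem 3(c) gives a sufficient condition.

**Lemma 4.1.** *Under Assumption 1, $Q(\delta)=\|\Delta_\delta\|_2^2$. If Assumption 3 also holds, then $\widehat\theta_n\xrightarrow{a.s.}\theta_o$.*

The following condition replaces non-singularity of the Hessian, to which it reduces when $K=1$.

**Assumption 4** (Finite order). $Q(\delta)\ge c\|\delta\|^{2K}$ near zero.

In a smooth linear design with light-tailed covariates, Assumption 3 implies Assumption 4 for some $K$; see Theorem 3(b).

For comparison, TS take $g$ twice continuously differentiable on a set $\Theta$ that their mean-value expansions treat as convex. They require fourth moments of $\widetilde Z$ and of $\sup_\theta\|\widetilde{X^g}(\theta)\|$, where $X^g(\theta):=\partial g(X,\theta)/\partial\theta'$. They also require a continuous conditional density of $\widetilde U$ given $[X,Z,X^\dagger,Z^\dagger]$ that is bounded above and, near zero, below. Finally, they assume a non-singular Hessian.

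**Proposition 4.2.** *When $U\perp\!\!\!\perp Z$, the conditions of Theorem 3 of TS imply Assumptions 1, 2 and 4 with $K=1$.*

Rates are governed by the modulus
$$\omega_a(\varepsilon):=\max\{|a'\delta|:\ \theta_o+\delta\in\Theta,\ Q(\delta)\le\varepsilon^2\},\qquad a\in\mathbb R^p\setminus\{0\}.$$

**Lemma 4.2.** *Under Assumptions 1–4, there is a rational number $r(a)\in[1,K]$ such that $c\,\varepsilon^{1/r(a)}\le\omega_a(\varepsilon)\le C\varepsilon^{1/r(a)}$ for all small $\varepsilon$.*

The *order of identification* $r$ is the largest value of $r(a)$ over the coordinate vectors. Equivalently, it is the least number with $Q(\delta)\ge c\|\delta\|^{2r}$ near zero. Set $r=\infty$ if there is no such number.

### 4.3 Limit distribution

Let $\mathcal P(\delta):=\sum_{1\le|\alpha|\le K}\delta^\alpha b_\alpha$ be the Taylor polynomial of $\Delta_\delta$ at zero. Its coefficients span a finite-dimensional subspace $\mathcal E$ of $\mathbb L^2$. Assumptions 2 and 4 and Lemma 4.1 give a closed ball $\mathcal B$ around zero such that
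$$\|\mathcal P(\delta)\|_2\ge c\|\delta\|^K\ \text{ on }\mathcal B,\qquad\|\Delta_\delta-\mathcal P(\delta)\|_{\mathbb B}=o\big(\|\mathcal P(\delta)\|_2\big)\ \text{ as }\delta\to0.\tag{4.1}$$

Let $\mathcal T\subset\mathcal E$ be the tangent cone of $\mathcal P(\mathcal B)$ at zero. It consists of all limits of $\lambda_j\mathcal P(\delta_j)$ with $\lambda_j>0$ and $\delta_j\to0$. It is closed but need not be convex. Let $\operatorname{proj}_{\mathcal T}$ be a measurable nearest-point map.

Define the score $\xi(W)\in\mathcal E$ by
$$(\xi(W),b)=\big\langle\Psi,\ Ib(U)-\mathbb E[Ib(U)]\big\rangle,\qquad b\in\mathcal E .$$
Since $Ib$ is bounded, $\xi$ has mean zero and a finite covariance $\Sigma$, whatever the tails of $U$. Put $S_n:=n^{-1/2}\sum_i\xi(W_i)$, and let $S\sim\mathcal N(0,\Sigma)$.

**Theorem 1.** *Let Assumptions 1–4 hold. Then $\Sigma$ is non-singular, $S$ almost surely has a unique nearest point in $\mathcal T$, and:*

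*(a)* $\ \sqrt n\,\mathcal P(\widehat\theta_n-\theta_o)=\operatorname{proj}_{\mathcal T}(S_n)+o_p(1)\xrightarrow{d}\operatorname{proj}_{\mathcal T}(S)$;

*(b)* $\ a'(\widehat\theta_n-\theta_o)=O_p\big(n^{-1/(2r(a))}\big)$ *for every* $a\ne0$.

**Remark 4.1.** If $K=1$, then $\mathcal P(\delta)=\sum_j\delta_jb_j$ and $\mathcal T=\mathcal E$. Part (a) becomes
$$\sqrt n(\widehat\theta_n-\theta_o)=\mathcal G^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big[(\xi(W_i),b_j)\big]_{j\le p}+o_p(1),\qquad\mathcal G_{jk}:=(b_j,b_k).$$
This is asymptotic linearity and normality with Hessian $2\mathcal G$. It needs no fourth moments, second derivatives or lower bound on a density. The score of TS equals $\langle\Psi,A_j(U)\rangle$ with $A_j(u)=\frac12\int\operatorname{sgn}(u-t)b_j(t)\,dt$, whereas $A_j(U)$ is centred here. The centring reflects the estimation of the weights $\mathcal Z_{ij,n}$. The two variances agree when every $\mathbb E[A_j(U)]$ is zero.

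### 4.4 Rate optimality

A slow rate could be a defect of the dCov criterion. This subsection shows that it belongs to the model.

Call $(P_n,\theta_n)$ a *local sequence* if $\theta_n\in\Theta$, $Y-g(X,\theta_n)\perp\!\!\!\perp Z$ under $P_n$, and $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$. The lower bound uses one further condition, which every smooth design satisfies (Lemma C.1).

**Assumption 5** (Density expansion). Let $U$ have density $f$. For small $\delta$, $U_\delta$ has a conditional density given $Z=z$ of the form
$$f_\delta(u\mid z)=f(u)\Big\{1+\sum_{1\le|\alpha|<2K}\delta^\alpha s_\alpha(u,z)\Big\}+\varrho_\delta(u,z),$$
where $\mathbb E|s_\alpha(U,Z)|^{2K}<\infty$ and $\mathbb E\int|\varrho_\delta(u,Z)|\,du=O(\|\delta\|^{2K})$.

**Theorem 2.** *Let Assumptions 1–4 hold, and fix $a\ne0$.*

*(a) Along every local sequence, $a'(\widehat\theta_n-\theta_n)=O_{P_n}(n^{-1/(2r(a))})$.*

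*(b) Let Assumption 5 hold, and let $0<\varepsilon_n=o(n^{-1/(2r(a))})$. There is a local sequence for which no estimator $T_n$ satisfies both $T_n-a'\theta_o=O_P(\varepsilon_n)$ and $T_n-a'\theta_n=O_{P_n}(\varepsilon_n)$.*

### 4.5 The order of identification in linear models

Let $g(X,\theta)=X\theta$. For $\tau\ne0$, define
$$\begin{aligned}
k(\tau)&:=\inf\{j\ge1:\ \mathbb E[(X\tau)^j\mid Z]\ne\mathbb E[(X\tau)^j]\},\\
m(\tau)&:=\inf\{j\ge1:\ \mathbb E[(X\tau)^j\mid U,Z]\ne\mathbb E[(X\tau)^j\mid U]\}.
\end{aligned}$$
Let $k^*$ and $m^*$ be their suprema over $\tau$. Since $U\perp\!\!\!\perp Z$, one has $m^*\le k^*$. The number $k^*$ depends only on the law of $[X,Z]$.

Call the first stage *separable* if
$$X=\Pi+V,\qquad[U,V]\perp\!\!\!\perp[\Pi,Z].$$
Here $\Pi$ is latent and need not be a function of $Z$, and the dependence between $U$ and $V$ is unrestricted.

**Theorem 3.** *In the linear model, let Assumption 1 hold, and let Assumption 2 hold for every $K$.*

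*(a) Under Assumption 3, $r\ge m^*$. Moreover, $r=1$ if and only if $m^*=1$.*

*(b) Suppose $\mathbb Ee^{c\|X\|}<\infty$ for some $c>0$. Then Assumption 3 implies $r<\infty$. Also, the relevance condition of TS is equivalent to $k^*<\infty$.*

*(c) If the first stage is separable and $k^*<\infty$, then Assumption 3 holds and $r=k^*$.*

*(d) Let $X=[D,Z_1]$, where $D$ is scalar and $Z_1$ is a possibly empty subvector of $Z$ with non-singular variance. Let Assumption 3 hold, and let $m:=m^*<\infty$. Then $r=m$, and for some $\sigma>0$ and $N\sim\mathcal N(0,\sigma^2)$,*
$$\sqrt n\,(\widehat\theta_{n,1}-\theta_{o,1})^m\xrightarrow{d}\begin{cases}N,&m\text{ odd},\\ \max\{N,0\},&m\text{ even}.\end{cases}$$

By parts (b) and (c), a separable first stage in which the instrument moves only the variance yields the rate $n^{-1/4}$. If the first moment to move is the third, the rate is $n^{-1/6}$. Part (d) needs no separability, and its proof gives a formula for $\sigma$.

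### 4.6 Recovering the parametric rate

Theorem 2 concerns a researcher who imposes only $U\perp\!\!\!\perp Z$. Separability carries further information, which the MDep does not use. In the linear model, define
$$\varphi_\delta(t,s,v):=\mathbb E\big[e^{\iota(tU_\delta+Xs+Zv)}\big],$$
$$M_\delta(t,s,v):=\varphi_\delta(t,s,v)\,\varphi_\delta(0,s,0)-\varphi_\delta(t,s,0)\,\varphi_\delta(0,s,v).$$
At $s=0$, $M_\delta$ is the contrast on which dCov is built. At other values of $s$, it is the same contrast after tilting by $e^{\iota Xs}$.

Let $\widehat M_\delta$ be the sample analogue. Let $(f_1,f_2)_w:=\operatorname{Re}\int f_1\bar f_2\,dw$, where $w$ is the standard normal law on $\mathbb R^{1+p+q}$. The *tilted MDep* $\check\theta_n$ minimises $\|\widehat M_\delta\|_w^2$ over $\Theta$.

**Assumption 6** (Pairwise exogeneity and relevance).

(a) $[U,\,X+X^\dagger,\,Z]$ and $[U^\dagger,\,X+X^\dagger,\,Z]$ have the same law.

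(b) $\mathbb E[\widetilde X\tau\mid X+X^\dagger,Z]\ne0$ for every $\tau\ne0$.

**Theorem 4.** *In the linear model, let Assumption 1(a) hold and let $\mathbb E\|X\|<\infty$.*

*(a) Under Assumption 6, $\check\theta_n\xrightarrow{a.s.}\theta_o$ and $\sqrt n(\check\theta_n-\theta_o)\xrightarrow{d}\mathcal N(0,J^{-1}\Omega J^{-1})$, with $J$ and $\Omega$ given in Appendix E.*

*(b) Separability implies Assumption 6(a). The relevance condition of TS implies Assumption 6(b) if $X$ has an exponential moment or a characteristic function without zeros.*

*(c) Let Assumption 6(a) hold, and let the characteristic function of $X$ have no zeros. If Assumption 6(b) fails at $\tau$, then Assumption 6(a) also holds with $U_{\lambda\tau}$ in place of $U$, for every $\lambda\in\mathbb R$.*

No density or moment of $U$ or $Z$ is required. Part (c) shows that, for such $X$, Assumption 6(b) is necessary even for identification from Assumption 6(a). There is no conflict with Theorem 2(b), whose local sequences need not satisfy Assumption 6(a).

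## 5 Conclusion

This paper extends the distribution theory of the MDep to singularities of any finite order. The estimator adapts to the singularity and attains the locally minimax rate for every linear combination of the coefficients. That rate can be much slower than $n^{-1/2}$, and the normal approximation then fails. Where a separable first stage is credible, the tilted MDep restores asymptotic normality at the parametric rate.

Two questions remain open. Theorem 2 concerns rates and does not give optimal constants. For even $m$, Theorem 3(d) determines the limiting size of the error but not its sign.

# Appendix

## A Preliminary results

Write $\mathbb G_nf:=n^{-1/2}\sum_i\{f(W_i)-\mathbb Ef\}$. The following published results are used.

**(R1)** Let $f_\delta$ be degenerate kernels of order $j$, indexed by a bounded subset of $\mathbb R^p$. Suppose $f_0=0$ and $|f_\delta-f_{\delta'}|\le B\|\delta-\delta'\|$ with $\mathbb EB^2<\infty$. If $\rho_n\to0$, their $U$-statistics are $o_p(n^{-j/2})$ uniformly over $\|\delta\|\le\rho_n$. This is Corollary 8 of Sherman (1994); the class is Euclidean by Lemma 2.13 of Pakes and Pollard (1989).

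**(R2)** Suppose $f_0=0$ and $|f_\delta-f_{\delta'}|\le B(\|\delta-\delta'\|/\rho)^{1/2}$ on the ball of radius $\rho$. Then $\mathbb E\sup_{\|\delta\|\le\rho}|\mathbb G_nf_\delta|\le C_p(\mathbb EB^2)^{1/2}$. This follows from Corollary 19.35 of van der Vaart (1998), since $(C/\varepsilon)^{2p}$ brackets of size $\varepsilon(\mathbb EB^2)^{1/2}$ cover the class.

**(R3)** Polynomial images of semi-algebraic sets, and maxima over semi-algebraic families, are semi-algebraic. A positive semi-algebraic function of $\varepsilon$ is asymptotic to $C\varepsilon^\gamma$ as $\varepsilon\downarrow0$, with $\gamma$ rational (Bochnak, Coste and Roy, 1998). If $\mathcal A\ni0$ is semi-algebraic, each $v$ in its tangent cone at zero satisfies $\operatorname{dist}(v,\lambda\mathcal A)\to0$ as $\lambda\to\infty$ (Drton, 2009, Lemma 3.3).

**(R4)** The ring of real-analytic germs along a closed cube is Noetherian (Frisch, 1967). A non-negative real-analytic function with an isolated zero at the origin is at least $c\|\delta\|^{2K}$ near it, for some $K$ (Łojasiewicz, 1959).

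For $b\in\mathbb B$, define $\ell(b,\delta):=\langle\Psi,\ Ib(U_\delta)-\mathbb E[Ib(U_\delta)]\rangle$. It is linear in $b$, and
$$\begin{aligned}|\ell(b,\delta)|&\le2|\Psi|\,\|b\|_1,\\ |\ell(b,\delta)-\ell(b,\delta')|&\le C|\Psi|L^{1/2}\|b\|_2\,\|\delta-\delta'\|^{1/2}.\end{aligned}\tag{A.1}$$
The second bound uses $|Ib(u)-Ib(u')|\le\|b\|_2|u-u'|^{1/2}$.

**Lemma A.1.** *Under Assumption 1, $Q(\delta)=\|\Delta_\delta\|_2^2$ and $\sup_\delta|Q_n-Q|\xrightarrow{a.s.}0$. If $\rho_n\to0$, then uniformly over $\|\delta\|\le\rho_n$,*
$$nQ_n(\delta)=n\|\Delta_\delta\|_2^2-2\sqrt n\,\mathbb G_n\ell(\Delta_\delta,\delta)+o_p(1).$$

*Proof.* Fix $i\ne j$. The average of
$$a_{ij}+a_{kl}-a_{il}-a_{kj}=-\tfrac12\langle\Psi_i-\Psi_k,\Psi_j-\Psi_l\rangle$$
over distinct $k,l\notin\{i,j\}$ is $(n-1)\mathcal Z_{ij,n}/(n-3)$.

Put $e_x(t):=\mathbb 1\{t<x\}-\mathbb 1\{t<0\}$ and $\kappa(x,y):=\int e_xe_y\,dt$, so that $|x-y|=|x|+|y|-2\kappa(x,y)$. In the sum over distinct $i,j,k,l$, the terms in $|x|$ cancel on exchanging $j$ and $l$. Those in $|y|$ cancel on exchanging $i$ and $k$. Thus $Q_n(\delta)$ is the fourth-order $U$-statistic with kernel
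$$H_\delta:=\langle\Psi_i-\Psi_k,\Psi_j-\Psi_l\rangle\,\{\kappa(U_{\delta,i},U_{\delta,j})-\kappa(U_i,U_j)\}.$$

This kernel vanishes at $\delta=0$. It is Lipschitz in $\delta$ with the square-integrable constant $(|\Psi_i|+|\Psi_k|)(|\Psi_j|+|\Psi_l|)(L_i+L_j)$. The strong law for $U$-statistics, applied to this constant and to $H_\delta$ on a countable dense set, gives uniform convergence.

Next, $\mathbb E[\Psi e_{U_\delta}(t)]=-\Delta_\delta(t)$. Hence $\mathbb E[\Psi\kappa(x,U_\delta)]=-I\Delta_\delta(x)$ for every $x$, and this is zero at $\delta=0$. It follows that
$$\mathbb E[H_\delta\mid W_i]=-\langle\Psi_i,I\Delta_\delta(U_{\delta,i})\rangle,\qquad\mathbb E[H_\delta\mid W_k]=Q(\delta)+\langle\Psi_k,\mathbb E[I\Delta_\delta(U_\delta)]\rangle,$$
and symmetrically for $j$ and $l$. Since $\Delta_\delta\in\mathbb L^1$, Fubini's theorem gives
$$Q(\delta)=-\int\big\langle\mathbb E[\Psi e_{U_\delta}(t)],\Delta_\delta(t)\big\rangle\,dt=\|\Delta_\delta\|_2^2 .$$

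Adding the four centred projections shows that the linear term in Hoeffding's decomposition is $-2n^{-1/2}\mathbb G_n\ell(\Delta_\delta,\delta)$. The degenerate terms of orders two to four inherit the hypotheses of (R1), so they are uniformly $o_p(n^{-1})$. ∎

**Proof of Lemma 4.1.** By Lemma A.1, $Q$ is continuous and non-negative, and $Q_n$ converges to it uniformly almost surely. Under Assumption 3, $Q$ vanishes only at zero. Compactness gives consistency. ∎

**Proof of Lemma 4.2.** Shrink $\mathcal B$ so that $\frac12\|\mathcal P(\delta)\|_2\le\|\Delta_\delta\|_2\le2\|\mathcal P(\delta)\|_2$ on it. For small $\varepsilon$, the set $\{Q\le\varepsilon^2\}$ lies in $\mathcal B$. Hence $\bar\omega(\varepsilon/2)\le\omega_a(\varepsilon)\le\bar\omega(2\varepsilon)$, where
$$\bar\omega(\varepsilon):=\max\{|a'\delta|:\ \delta\in\mathcal B,\ \|\mathcal P(\delta)\|_2\le\varepsilon\}.$$
This function is semi-algebraic and lies between $c\varepsilon$ and $C\varepsilon^{1/K}$. The claim follows from (R3). ∎

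**Proof of Proposition 4.1.** Let $d_\delta:=g(X,\theta_o+\delta)-g(X,\theta_o)$, and let $F$ be the conditional distribution function of $U$ given $[X,Z]$. Then $\Delta_\delta=\mathbb E[\Psi\{F(\cdot+d_\delta)-F(\cdot)\}]$.

Translation is continuous and isometric in $L^1\cap L^2$. Hence $d\mapsto F(\cdot+d)-F(\cdot)$ is $C^K$ into that space, with derivatives of norm at most $N_K$. By the chain rule, the $\delta$-derivatives of the integrand up to order $K$ are bounded in $\mathbb B$ by $C|\Psi|L^KN_K$. Dominated convergence gives the differentiability, and $N_K\ge1$ gives the moment condition.

In a smooth design, $\|f^{(j)}\|_1$ is the conditional mean of $|f^{(j)}/f|$, and $\|f^{(j)}\|_2^2\le\|f^{(j)}\|_1\|f^{(j+1)}\|_1$. So $N_K$ has all moments, and the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Proposition 4.2.** Take $L:=1+\sup_\theta\|X^g(\theta)\|$. Conditioning on the independent copy gives $\mathbb EL^4+\mathbb E\|Z\|^4<\infty$, so Assumption 1 holds.

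Let $\bar f$ bound the conditional density $\tilde f$ of $\widetilde U$. Let $f_\eta$ be the density of the conditional law of $U$ given $[X,Z]$, convolved with $\mathcal N(0,\eta^2)$. It is a random element of $L^2(\mathbb R)$.

The integral $\int f_\eta f_\eta^\dagger$ is a Gaussian average of $\tilde f$, so it is at most $\bar f$ almost surely. By continuity, this bound holds for all pairs in the support of the law of $f_\eta$, including equal pairs. Thus $\|f_\eta\|_2^2\le\bar f$ almost surely. Letting $\eta\to0$ along a sequence, weak compactness shows that $U$ has a conditional density with squared $L^2$ norm at most $\bar f$. Proposition 4.1 then applies with $K=1$.

Finally, let $h:=-\frac12\langle\Psi,\Psi^\dagger\rangle$, and let $\tilde F$ be the distribution function of $\tilde f$. Then
$$Q(\delta)=\mathbb E\Big[h\int_0^{\widetilde{d_\delta}}\{2\tilde F(x)-1\}\,dx\Big].$$
Because $Z^\dagger$ is independent of $[W,U^\dagger]$, the variable $h\operatorname{sgn}(\widetilde U)$ is orthogonal to functions of $X$, and likewise to functions of $X^\dagger$. This removes the term in $2\tilde F(0)-1$, as well as the second-derivative term in the Hessian $\mathcal H$ of TS. Dominated convergence gives
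$$Q(\delta)=\tfrac12\delta'\mathcal H\delta+o(\|\delta\|^2),\qquad\mathcal H=2\mathbb E\big[h\tilde f(0)\widetilde{X^g}(\theta_o)'\widetilde{X^g}(\theta_o)\big].$$
Since $Q\ge0$, a non-singular $\mathcal H$ is positive definite. ∎

## B Proof of Theorem 1

The main step is an expansion that is quadratic in $\mathcal P(\delta)$, with an error that is small even along the flattest directions of $Q$.

**Lemma B.1.** *Let Assumptions 1, 2 and 4 hold, and let $\rho_n\to0$. Uniformly over $\|\delta\|\le\rho_n$, with $v:=\sqrt n\,\mathcal P(\delta)$,*
$$nQ_n(\delta)=\|v\|_2^2-2(v,S_n)+o_p(1+\|v\|_2^2).$$

*Proof.* By (4.1), $n\|\Delta_\delta\|_2^2=\|v\|_2^2(1+o(1))$. Put $R_\delta:=\Delta_\delta-\mathcal P(\delta)$. The linear term in Lemma A.1 splits as
$$\sqrt n\,\mathbb G_n\ell(\Delta_\delta,\delta)=(v,S_n)+\mathbb G_n\{\ell(v,\delta)-\ell(v,0)\}+\sqrt n\,\mathbb G_n\ell(R_\delta,\delta).$$
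Expand $v$ in an orthonormal basis of $\mathcal E$, and apply (A.1) and (R2) to each basis element. The second term is then $O_p(\rho_n^{1/2})\|v\|_2$, uniformly.

For the third term, Assumption 2 gives a non-decreasing function $\eta$, with $\eta(\rho)\to0$ as $\rho\to0$, such that
$$\|R_\delta-R_{\delta'}\|_{\mathbb B}\le\eta(\rho)\rho^{K-1}\|\delta-\delta'\|$$
on the ball of small radius $\rho$. Also $R_0=0$. By (A.1), on that ball,
$$|\ell(R_\delta,\delta)-\ell(R_{\delta'},\delta')|\le C\eta(\rho)\rho^K|\Psi|L^{1/2}\big(\|\delta-\delta'\|/\rho\big)^{1/2}.$$
Hence (R2) gives $\mathbb E\sup_{\|\delta\|\le\rho}|\mathbb G_n\ell(R_\delta,\delta)|\le C\eta(\rho)\rho^K$.

Divide the ball of radius $\rho_n$ into the set where $\sqrt n\|\delta\|^K\le1$ and the shells where $2^{j-1}<\sqrt n\|\delta\|^K\le2^j$, $j\ge1$. Then
$$\mathbb E\sup_{\|\delta\|\le\rho_n}\frac{\sqrt n\,|\mathbb G_n\ell(R_\delta,\delta)|}{1+n\|\delta\|^{2K}}\le C\eta(\rho_n)\Big(1+\sum_{j\ge1}\frac{2^j}{4^{j-1}}\Big)\to0 .$$
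Since $n\|\delta\|^{2K}\le C\|v\|_2^2$ by (4.1), the proof is complete. ∎

**Lemma B.2.** *Under Assumptions 1 and 2, $\Sigma$ is non-singular.*

*Proof.* Suppose $b\in\mathcal E$ and $(\xi,b)=0$ almost surely. Let $\mathbb F_0$ be the closed span of the support of $\Psi$. Every $\Delta_\delta$ takes values in $\mathbb F_0$, and hence so does $b$.

By independence, $Ib(u)-\mathbb E[Ib(U)]$ is orthogonal to $\mathbb F_0$ for almost every value $u$ of $U$, so it is zero. By continuity, $Ib$ is constant on the support $\mathcal U$ of $U$. Its derivative $b$ therefore vanishes Lebesgue-almost everywhere on $\mathcal U$.

Now take a compact interval at distance $\eta>0$ from $\mathcal U$. For $t$ in this interval,
$$|\Delta_\delta(t)|\le\mathbb E\big[|\Psi|\,\mathbb 1\{L\|\delta\|\ge\eta\}\big]=o(\|\delta\|^K),$$
because $\mathbb E[|\Psi|L^K]<\infty$. All coefficients of $\mathcal P$ thus vanish on the interval. Hence $b=0$ off $\mathcal U$ as well. ∎

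**Conclusion.** The function $\operatorname{dist}(\cdot,\mathcal T)$ is Lipschitz, so it is differentiable almost everywhere on $\mathcal E$. The nearest point is unique wherever it is differentiable. By Lemma B.2, $S$ has a density, so its nearest point is almost surely unique.

By Lemma 4.1, choose $\rho_n\to0$ with $n^{1/(2K)}\rho_n\to\infty$ and $P(\|\widehat\delta_n\|\le\rho_n)\to1$. Put $\widehat v_n:=\sqrt n\,\mathcal P(\widehat\delta_n)$. Since $Q_n(\widehat\delta_n)\le Q_n(0)=0$ and $S_n\xrightarrow{d}S$, Lemma B.1 gives $\widehat v_n=O_p(1)$. Hence $Q(\widehat\delta_n)=O_p(n^{-1})$, and Lemma 4.2 proves part (b).

Let $v_n^*=\sqrt n\,\mathcal P(\delta_n^*)$ be a point of $\mathcal T_n:=\sqrt n\,\mathcal P(\mathcal B)$ nearest to $S_n$. As $0\in\mathcal T_n$, one has $\|v_n^*\|_2\le2\|S_n\|_2$. By (4.1), $\delta_n^*=O_p(n^{-1/(2K)})$. Lemma B.1 and the inequality $Q_n(\widehat\delta_n)\le Q_n(\delta_n^*)$ now give
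$$\|\widehat v_n-S_n\|_2^2\le\operatorname{dist}(S_n,\mathcal T_n)^2+o_p(1).$$

Every limit point of a sequence $v_n\in\mathcal T_n$ lies in $\mathcal T$. By (R3), every point of $\mathcal T$ is the limit of such a sequence. So $\operatorname{dist}(\cdot,\mathcal T_n)\to\operatorname{dist}(\cdot,\mathcal T)$ pointwise. The convergence is locally uniform because these functions are 1-Lipschitz.

The triple $(S_n,\widehat v_n,\operatorname{proj}_{\mathcal T}(S_n))$ is tight. In any subsequential weak limit $(S,v,v')$, both $v$ and $v'$ are points of $\mathcal T$ nearest to $S$. They coincide almost surely, which proves part (a). ∎

## C Proof of Theorem 2

Take continuous, compactly supported functions $\psi$ on $\mathbb R$ and $\gamma$ on $\mathbb R^q\setminus\{0\}$. Define
$$\Lambda(b):=\int\psi(t)\langle b(t),\gamma\rangle\,dt,\qquad\chi(u,Z):=\langle\Psi,\gamma\rangle\int_u^\infty\psi(t)\,dt .$$
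These functionals $\Lambda$ are continuous on $\mathbb L^2$ and separate its points. Moreover, $\Lambda(\Delta_\delta)=\mathbb E[\chi(U_\delta,Z)]$ is the covariance between a bounded function of $U_\delta$ and a bounded function of $Z$. Let $d_H$ denote the Hellinger distance.

**Part (a).** Contiguity implies $d_H(P_n,P)=O(n^{-1/2})$. Otherwise the product laws would be asymptotically singular along a subsequence. The total variation distance between $P_n$ and $P$ is therefore $O(n^{-1/2})$.

Let $\delta_n:=\theta_n-\theta_o$. The covariances above vanish under $P_n$ at $\delta_n$, so $\Lambda(\Delta_{\delta_n})=O(n^{-1/2})$ for each $\Lambda$. By continuity, compactness and Assumption 3, $\delta_n\to0$.

Finitely many functionals $\Lambda_l$ separate the points of $\mathcal E$. By (4.1),
$$\|\mathcal P(\delta_n)\|_2\le C\max_l|\Lambda_l(\mathcal P(\delta_n))|\le O(n^{-1/2})+o\big(\|\mathcal P(\delta_n)\|_2\big).$$
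Thus $Q(\delta_n)=O(n^{-1})$, and $a'\delta_n=O(n^{-1/(2r(a))})$. Contiguity carries Theorem 1(b) over to $P_n$, and the triangle inequality finishes the proof. ∎

Two lemmata precede part (b).

**Lemma C.1.** *A smooth design satisfies Assumption 5 for every $K$.*

*Proof.* One has $f_\delta(u\mid z)=\mathbb E[f(u+d_\delta\mid X,Z)\mid Z=z]$. The $\delta$-derivatives of order $j$ of the integrand are bounded by
$$CL^j\sum_{i\le j}|f^{(i)}(u+d_\delta\mid X,Z)| .$$
The integral of this bound over $u$ does not depend on $\delta$ and has finite mean. Taylor's formula with an integral remainder of order $2K$ gives the bound on $\varrho_\delta$.

By Bayes' rule and $U\perp\!\!\!\perp Z$, $s_\alpha(U,Z)$ is the conditional mean given $[U,Z]$ of a variable bounded by $CL^{|\alpha|}\sum_{i\le|\alpha|}|f^{(i)}/f|(U\mid X,Z)$. It therefore has all moments. ∎

**Lemma C.2.** *Under Assumptions 1, 4 and 5, for each small $\delta$ there is a law $P_\delta$ under which $U_\delta\perp\!\!\!\perp Z$ and $d_H^2(P_\delta,P)\le CQ(\delta)$.*

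*Proof.* A bar denotes integration over $z$ with respect to the law $P_Z$ of $Z$. Under $P_\delta$, draw $U_\delta$ from $\bar f_\delta$ and, independently, $Z$ from $P_Z$. Draw $X$ from a version of its conditional law under $P$ given $[U_\delta,Z]$, and set $Y=g(X,\theta_o+\delta)+U_\delta$. Then
$$d_H^2(P_\delta,P)\le\iint\Big(\sqrt{f_\delta}-\sqrt{\bar f_\delta}\Big)^2du\,dP_Z .$$

Put $A:=\sum_\alpha\delta^\alpha s_\alpha$. Since $(\sqrt{x_+}-\sqrt{y_+})^2\le|x-y|$, the remainders $\varrho_\delta$ and $\bar\varrho_\delta$ contribute $O(\|\delta\|^{2K})$. Thus
$$d_H^2(P_\delta,P)\le3\,\mathbb E\Big(\sqrt{(1+A)_+}-\sqrt{(1+\bar A)_+}\Big)^2+O(\|\delta\|^{2K}).$$
Where $|\bar A|\le\frac12$, the squared difference is at most $2(A-\bar A)^2$. Elsewhere it is at most $1+(A-\bar A)^2$. By Markov's inequality, $P(|\bar A|>\frac12)=O(\|\delta\|^{2K})$. Therefore
$$d_H^2(P_\delta,P)\le6\,\mathbb E(A-\bar A)^2+O(\|\delta\|^{2K}).$$

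The variable $A-\bar A$ lies in the finite-dimensional span of the $s_\alpha-\bar s_\alpha$. Every $y$ in this span has $\mathbb E[y\mid U]=0$. If $\mathbb E[y\chi(U,Z)]=0$ for all $\chi$, then $\mathbb E[y\Psi\mathbb 1\{U\le t\}]=0$ for all $t$. By (3.1), $\mathbb E[y\mathbb 1\{U\le t\}\mid Z]=0$ for all $t$, so $y=0$.

Finitely many $\chi_l$ thus define a norm on the span, equivalent to the $L^2$ norm. Assumption 5 gives
$$\mathbb E[(A-\bar A)\chi_l(U,Z)]=\Lambda_l(\Delta_\delta)+O(\|\delta\|^{2K}).$$
Hence $d_H^2(P_\delta,P)\le C\{Q(\delta)+\|\delta\|^{2K}\}$, and Assumption 4 absorbs the last term. ∎

**Part (b).** By Lemma 4.2, there is a sequence $\eta_n\to0$ with $\omega_a(\eta_nn^{-1/2})/\varepsilon_n\to\infty$. Let $\delta_n$ attain this modulus, and put $P_n:=P_{\delta_n}$ and $\theta_n:=\theta_o+\delta_n$.

Lemma C.2 gives $n\,d_H^2(P_n,P)\le C\eta_n^2\to0$. The total variation distance between the product laws therefore tends to zero, and the sequence is local.

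If $T_n-a'\theta_o=O_P(\varepsilon_n)$, the same bound holds under $P_n$. Together with $T_n-a'\theta_n=O_{P_n}(\varepsilon_n)$, this would give $a'\delta_n=O(\varepsilon_n)$, a contradiction. ∎

## D Proof of Theorem 3

The identity $e^{\iota tU_\delta}-e^{\iota tU}=-\iota t\int e^{\iota tu}(\mathbb 1\{U_\delta\le u\}-\mathbb 1\{U\le u\})\,du$ gives
$$\mathbb E[\Psi e^{\iota tU_\delta}]=-\iota t\int e^{\iota tu}\Delta_\delta(u)\,du .\tag{D.1}$$
By Plancherel's theorem, for $T>0$,
$$\Upsilon_T(\delta):=\int_{-T}^T\big|\mathbb E[\Psi e^{\iota tU_\delta}]\big|^2dt\le2\pi T^2Q(\delta).\tag{D.2}$$
Let $b_j(\tau)$ be the coefficient of $\lambda^j$ in the expansion of $\Delta_{\lambda\tau}$. Differentiating (D.1) yields
$$\int e^{\iota tu}b_j(\tau)(u)\,du=\frac{(-\iota t)^{j-1}}{j!}\,\mathbb E\big[\Psi(X\tau)^je^{\iota tU}\big].\tag{D.3}$$

By (3.1), $b_j(\tau)=0$ if and only if $\mathbb E[(X\tau)^je^{\iota tU}\mid Z]$ is constant for every $t$. Since $U\perp\!\!\!\perp Z$, this is equivalent to $\mathbb E[(X\tau)^j\mid U,Z]=\mathbb E[(X\tau)^j\mid U]$. So $m(\tau)$ is the first $j$ with $b_j(\tau)\ne0$.

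**Part (a).** For every finite $j\le m(\tau)$, $Q(\lambda\tau)=O(\lambda^{2j})$. Hence $r\ge m^*$. If $m^*=1$, the linear map $b_1$ is injective, and so $r=1$.

**Part (b).** Write
$$\Upsilon_T(\delta)=\int_{-T}^T\mathbb E\big[\langle\Psi,\Psi^\dagger\rangle\cos\{t(\widetilde U-\widetilde X\delta)\}\big]\,dt .$$
By the exponential moment and the Cauchy–Schwarz inequality, this extends holomorphically to a tube around $\mathbb R^p$. It is therefore real-analytic.

Take a closed cube centred at zero and contained in $\Theta-\theta_o$. By (D.1) and Assumption 3, the origin is the only common zero of $\Upsilon_1,\Upsilon_2,\dots$ in the cube. By (R4), finitely many of these functions generate the ideal of all of them. Since they increase with $T$, some $\Upsilon_T$ has no other zero in the cube. The second part of (R4) and (D.2) give $r<\infty$.

If $k(\tau)=\infty$, the conditional law of $X\tau$ given $Z$ has the moments of the marginal law. The exponential moment makes that law moment-determinate, so $X\tau\perp\!\!\!\perp Z$. Under the relevance condition of TS, the open sets $\{\tau:\mathbb E[\Psi(X\tau)^j]\ne0\}$ thus cover the unit sphere. A finite subcover gives $k^*<\infty$. The converse is immediate.

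**Part (c).** By independence and Fubini's theorem, $\Pi$ and $V$ inherit the moment conditions on $X$. Separability gives
$$\mathbb E[(X\tau)^j\mid U,Z]=\sum_{i=0}^j\binom ji\mathbb E[(\Pi\tau)^i\mid Z]\;\mathbb E[(V\tau)^{j-i}\mid U].$$
By induction on $j$, both $k(\tau)$ and $m(\tau)$ equal the first $j$ for which $\mu_j(\tau):=\mathbb E[\Psi(\Pi\tau)^j]\ne0$. In particular, $m^*=k^*$. Moreover,
$$\mathbb E[\Psi e^{\iota tU_\delta}]=\mathbb E[e^{\iota t(U-V\delta)}]\Big\{\sum_{j=1}^{k^*}\frac{(-\iota t)^j}{j!}\mu_j(\delta)+o\big(\|t\delta\|^{k^*}\big)\Big\}.$$
For fixed $\delta\ne0$, this is non-zero at small $t\ne0$. Assumption 3 follows.

Choose $T$ so that the first factor has modulus at least $\frac12$ for $|t|\le T$ and $\|\delta\|\le1$. The coefficients of a polynomial of bounded degree are controlled by its $L^2[-T,T]$ norm. Hence
$$\Upsilon_T(\delta)^{1/2}\ge c\sum_{j\le k^*}|\mu_j(\delta)|-o(\|\delta\|^{k^*})\ge c\|\delta\|^{k^*}\min_{\|\tau\|=1}\sum_{j\le k^*}|\mu_j(\tau)|-o(\|\delta\|^{k^*}).$$
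The minimum is positive by compactness. By (D.2), $r\le k^*$, and part (a) gives equality.

**Part (d).** Let $\mathcal C$ be the space of all $b_1(0,\beta)$ with $\beta\in\mathbb R^{p-1}$. By (D.3) and (3.1),
$$\int b_1(0,\beta)(u)\,du=\mathbb E[\Psi Z_1\beta]\ne0\qquad\text{for }\beta\ne0.\tag{D.4}$$

If $m=1$, let $\tau_o$ be the first coordinate vector. Then $b_1(\tau_o)\notin\mathcal C$, because $b_1$ is injective.

If $m\ge2$, (D.4) shows that the kernel of $b_1$ is spanned by a single vector $\tau_o$ with first entry one. Hence $m(\tau_o)=m$. The function $b_m(\tau_o)$ is non-zero, and it has integral zero by (D.3). By (D.4), it is not in $\mathcal C$.

In either case, write $\delta=\delta_1\tau_o+(0,\beta)$ and take $K=m$. Then
$$\mathcal P(\delta)=b_1(0,\beta)+\delta_1^m\,b_m(\tau_o)+O(\|\beta\|\,\|\delta\|).$$
Linear independence gives $\|\mathcal P(\delta)\|_2\ge c(\|\beta\|+|\delta_1|^m)$ near zero. Thus Assumption 4 holds with $K=m$, and part (a) gives $r=m$.

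Let $b^\perp\ne0$ be the component of $b_m(\tau_o)$ orthogonal to $\mathcal C$. The cone $\mathcal T$ is $\mathcal C+\mathbb Rb^\perp$ for odd $m$, and $\mathcal C+[0,\infty)b^\perp$ for even $m$. Also,
$$(\mathcal P(\delta),b^\perp)=\delta_1^m\|b^\perp\|_2^2+o\big(\|\mathcal P(\delta)\|_2\big).$$
Taking inner products with $b^\perp$ in Theorem 1(a) gives the stated limit, with
$$\sigma^2=\mathbb E\big[(\xi,b^\perp)^2\big]\big/\|b^\perp\|_2^4 .$$
This is positive by Lemma B.2. ∎

## E Proof of Theorem 4

Write $\varphi:=\varphi_0$, so that $\varphi_\delta(t,s,v)=\varphi(t,s-t\delta,v)$. Since
$$M_0(t,s,v)=\mathbb E\big[(e^{\iota tU}-e^{\iota tU^\dagger})\,e^{\iota(X+X^\dagger)s+\iota Zv}\big],$$
Assumption 6(a) is equivalent to $M_0\equiv0$.

Let $\mathcal O:=\{s:\varphi(0,s,0)\ne0\}$, and put $R(s,v):=\varphi(0,s,v)/\varphi(0,s,0)$ for $s\in\mathcal O$. If $M_0\equiv0$, then $\varphi(t,s,v)=R(s,v)\varphi(t,s,0)$ on $\mathcal O$. So, whenever $s$ and $s-t\delta$ lie in $\mathcal O$,
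$$M_\delta(t,s,v)=\varphi(t,s-t\delta,0)\,\varphi(0,s,0)\,\{R(s-t\delta,v)-R(s,v)\}.\tag{E.1}$$

Let $\partial_\tau$ be the derivative in $s$ along $\tau$. Then
$$\iota\,\mathbb E\big[\widetilde X\tau\,e^{\iota(X+X^\dagger)s+\iota Zv}\big]=\varphi(0,s,0)\,\partial_\tau\varphi(0,s,v)-\varphi(0,s,v)\,\partial_\tau\varphi(0,s,0).$$
This function is continuous, equals $\varphi(0,s,0)^2\partial_\tau R$ on $\mathcal O$, and vanishes outside the closure of $\mathcal O$. Therefore
$$\text{Assumption 6(b) fails at }\tau\iff\partial_\tau R\equiv0\text{ on }\mathcal O\times\mathbb R^q.\tag{E.2}$$

**Part (a).** Fix $\delta\ne0$, and choose $(s,v)$ with $\partial_\delta R(s,v)\ne0$. By (E.1), for small $t\ne0$, $M_\delta(t,s,v)\ne0$ and
$$\frac{d}{d\lambda}M_{\lambda\delta}(t,s,v)\Big|_{\lambda=0}=-t\,\varphi(t,s,0)\,\varphi(0,s,0)\,\partial_\delta R(s,v)\ne0 .$$
Both functions are continuous in $(t,s,v)$. Hence $\|M_\delta\|_w>0$. Likewise, the Gram matrix $J_{jk}:=(\dot M_j,\dot M_k)_w$ is non-singular, where $\dot M_j:=\partial M_\delta/\partial\delta_j$ at zero.

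For each $(t,s,v)$, the uniform strong law applies to $\widehat M_\delta$ and to its $\delta$-derivative. These are bounded by $2$ and by $2|t|\,n^{-1}\sum_i\|X_i\|$, respectively. By Fubini's theorem and dominated convergence, both converge almost surely in $\|\cdot\|_w$, uniformly in $\delta$. Consistency follows.

With $e(t,s,v):=e^{\iota(tU+Xs+Zv)}$, define
$$\zeta(W):=e(t,s,v)\varphi(0,s,0)+\varphi(t,s,v)e(0,s,0)-e(t,s,0)\varphi(0,s,v)-\varphi(t,s,0)e(0,s,v).$$
It is bounded and has mean $2M_0=0$. The difference $\widehat M_0-n^{-1}\sum_i\zeta(W_i)$ consists of two products of centred bounded averages, so its norm is $O_p(n^{-1})$.

Let $\check\delta_n:=\check\theta_n-\theta_o$. Uniform convergence of the derivative gives
$$\widehat M_{\check\delta_n}=\widehat M_0+\sum_j\check\delta_{n,j}\{\dot M_j+o_p(1)\}.$$
Substituting this in the first-order condition yields
$$\sqrt n\,\check\delta_n=-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big[(\dot M_j,\zeta(W_i))_w\big]_{j\le p}+o_p(1).$$
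The central limit theorem applies, with $\Omega$ the covariance matrix of the bounded summand.

**Part (b).** Under separability, both products in $M_0$ equal
$$\mathbb E[e^{\iota(tU+Vs)}]\;\mathbb E[e^{\iota Vs}]\;\mathbb E[e^{\iota\Pi s}]\;\mathbb E[e^{\iota(\Pi s+Zv)}].$$
So Assumption 6(a) holds.

Suppose Assumption 6(b) fails at $\tau$. By (E.2),
$$\mathbb E[e^{\iota(\lambda X\tau+Zv)}]=\mathbb E[e^{\iota\lambda X\tau}]\,\mathbb E[e^{\iota Zv}]$$
for $\lambda$ in the interval around zero on which $\lambda\tau\in\mathcal O$. If the characteristic function of $X$ has no zeros, this interval is $\mathbb R$. If $X$ has an exponential moment, the identity extends to $\mathbb R$ by analyticity. In both cases $X\tau\perp\!\!\!\perp Z$, so the relevance condition of TS fails.

**Part (c).** Here $\mathcal O=\mathbb R^p$. By (E.2), $R$ is constant along $\tau$. By (E.1), $M_{\lambda\tau}\equiv0$ for every $\lambda$. ∎

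## F Verification of Examples 3.1 and 3.2

**Example 3.1.** Given $Z^*$, one has $U_\delta\sim\mathcal N(-\delta Z^*,(1-\delta)^2)$. Put $x:=(u+\delta Z^*)/(1-\delta)$. For $|\delta|\le\frac12$, each $\delta$-derivative of the conditional distribution function or density is the standard normal density at $x$ times a polynomial in $(x,Z^*)$ with bounded coefficients. Differentiation under the expectation gives Assumptions 2 and 5 for every $K$.

The first stage is separable with $\Pi=Z^*$ and $V=U$, and $k^*=m^*=2$. Parts (c) and (d) of Theorem 3 give the claim.

**Example 3.2.** The design is smooth. Put $\mathbf q:=(q_1,q_2)$. The identities
$$\delta_1^3=q_2-\delta_1q_1,\qquad\delta_2=q_1+\delta_1^2\tag{F.1}$$
show that $\mathbf q$ vanishes only at zero, so Assumption 3 holds. They also show that $\mathbf q$ maps each neighbourhood of zero onto a neighbourhood of zero.

Differentiating the normal distribution function in its variance gives $\Delta_\delta=q_1h_1+q_2h_2+o(\|\mathbf q\|)$ for some $h_1,h_2\in\mathbb B$. These are linearly independent by (3.1). Thus Assumption 4 holds with $K=3$, and $\mathcal T$ is the span of $h_1$ and $h_2$.

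By Theorem 1, $\sqrt n\,\mathbf q(\widehat\delta_n)$ has a non-degenerate normal limit, and (F.1) gives the stated law. The orders of the two coordinates are $3$ and $3/2$, both attained along $\delta_2=\delta_1^2$. ∎
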